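# Log-Barrier FTRL Has Worst-Case Regret $T^{1-\Theta(1/\ln d)}$ in Portfolio Selection with Many Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-regularized-leader (FTRL) with the log barrier was proposed as a fast substitute for Cover's universal portfolio. It is known to be suboptimal. However, once the number of assets $d$ exceeds the logarithm of the horizon $T$, published bounds for a constant barrier weight only place its regret between a power of $T$ below $\sqrt T$ and the trivial $O(T)$. We show that for large $d$, horizons $d^3\le T\le e^{\sqrt d}$ and barrier weights $1\le\lambda\le T^{1/4}$, the worst-case regret is $T^{1-\Theta(1/\ln d)}/\lambda$, up to a constant factor. For $\lambda=1$ the algorithm therefore has linear regret at every horizon $T=d^k$ with $k\ge3$ fixed, and the regret per round decays exponentially in $k$. The upper bound comes from a multiscale analysis of stability that needs no bound on the gradients. We also show that when $\ln T\ll d\le T^{1/3}$, any fixed convex regularizer with regret $T^{o(1)}$ on constant markets has regret $T^{1-o(1)}$ in the worst case.

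## 1. Introduction

In online portfolio selection (Cover, 1991), a learner divides its capital among $d\ge2$ assets in each of the rounds $t=1,\dots,T$. It picks $w_t$ in the probability simplex $\mathcal W$, sees a nonzero vector of returns $x_t\in\mathbb R_+^d$, and pays $f_t(w_t)$, where $f_t(w)=-\ln(x_t^\top w)$. We call the sequence $x_1,\dots,x_T$ a market, and measure performance by
$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^Tf_t(w).$$
The same game describes sequential learning of mixture weights under log loss (Orseau et al., 2017).

The universal portfolio attains the optimal order $d\ln T$ (Cover and Ordentlich, 1996), but is expensive to compute. Cheaper methods with regret $d^2\,\mathrm{polylog}(T)$ are due to Luo et al. (2018), Mhammedi and Rakhlin (2022) and Zimmert et al. (2022). Jézéquel et al. (2022) reach the optimal order with a regularizer that depends on the data, and Jouanne et al. (2026) do so at a cost per round independent of $T$.

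Our subject is the simpler rule of Agarwal and Hazan (2005):
$$w_{t+1}=\arg\min_{w\in\mathcal W}\Big\{\sum_{s=1}^tf_s(w)-\lambda\sum_{i=1}^d\ln w_i\Big\}.\tag{1}$$
This is maximum likelihood with $\lambda$ pseudo-counts per asset. Van Erven et al. (2020) asked whether it has regret $O(d\ln T)$ for constant $\lambda$. They reduced the question to bounding the sum of the squared local norms of the gradients, and singled out that sum as a gap in the theory of FTRL.

Zimmert et al. (2022) answered the question negatively, but the size of the regret remained open. Table 1 shows that the gap is widest when there are many assets, the case in which a fast algorithm is needed. There the general bound $O(T/\lambda+\lambda d\ln T)$ does not even show that the average regret vanishes for constant $\lambda$.

**Table 1: Worst-case regret of (1) with constant $\lambda\ge1$**

| Bound | Scope | References |
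|---|---|---|
| $O(G^2d\ln(dT))$ | gradients bounded by $G$ | Agarwal and Hazan (2005) |
| $O(d\ln^{d+1}T)$ | vacuous for $d\ge\ln T/\ln\ln T$ | van Erven et al. (2020) |
| $O(T+d\ln T)$ | general | van Erven et al. (2020) |
| $\Omega(2^d\ln T\ln\ln T)$ | $T$ at least exponential in $d$ | Zimmert et al. (2022) |
| $\Omega(T^{\beta})$, for a constant $\beta<1/2$ | larger $d$ | Zimmert et al. (2022) |
| $T^{1-\Theta(1/\ln d)}$, up to a constant factor | $d$ large, $d^3\le T\le e^{\sqrt d}$ | this paper |

Let $\mathcal R_\lambda(d,T)$ be the supremum of the regret of (1) over all markets.

**Theorem 1** *There is an absolute constant $C$ for which the following hold.*

*(a) For $2\le d\le T$, $\lambda\ge1$ and every integer $i\ge0$,*
$$\mathcal R_\lambda(d,T)\le 2^{1-i}\,\frac T\lambda+\big((2d)^{39}\ln T\big)^i+\lambda d\ln T+2.$$

*(b) For $C\ln T\le d\le T^{1/3}$ and $1\le\lambda\le T^{1/4}$,*
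$$\mathcal R_\lambda(d,T)\ge\lambda^{-1}\,T^{1-C/\ln(d/\ln T)}.$$

Suppose that $d\ge C^2$, $d^3\le T\le e^{\sqrt d}$ and $1\le\lambda\le T^{1/4}$. Taking $i=\lfloor\ln T/(158\ln d)\rfloor$ makes the second term in (a) at most $\sqrt T$, and we obtain
$$\lambda^{-1}T^{1-2C/\ln d}\;\le\;\mathcal R_\lambda(d,T)\;\le\;O\big(\lambda^{-1}T^{1-1/(230\ln d)}\big).$$

For $\lambda=1$, the theorem also tells us how long the algorithm takes to learn. Fix a sufficiently small $\epsilon>0$ and let $d$ grow. Apply (a) with $i=\lceil\log_2(4/\epsilon)\rceil$, and (b) with $T$ a power of $d$. The horizon beyond which the worst-case average regret stays below $\epsilon$ is then seen to be
$$d^{\,\Theta(\ln(1/\epsilon))}.$$
The universal portfolio needs only $O((d/\epsilon)\ln(d/\epsilon))$ rounds.

Replacing the log barrier by another fixed convex regularizer does not remove the problem.

**Theorem 2** *There is an absolute constant $C$ for which the following holds. Let $C\ln T\le d\le T^{1/3}$ and $1\le B\le\sqrt T$. Run FTRL with any proper closed convex regularizer $\Psi$ on $\mathcal W$, which may depend on $d$ and $T$ but not on the round or the data. If the regret is at most $B$ on each of the $d$ constant markets $x_t\equiv e_i$, then on some market*
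$$\mathrm{Regret}_T\ge\frac{T^{1-C/\ln(d/\ln T)}}{B\ln T}.$$

When $d/\ln T\to\infty$ and $d=T^{o(1)}$, this determines the trade-off between the two exponents. For $0\le\alpha\le1/2$, regret $T^\alpha$ on constant markets forces worst-case regret $T^{1-\alpha-o(1)}$. Algorithm (1) with $\lambda=T^\alpha$ attains both exponents.

Our upper bound develops the idea of van Erven et al. (2020) of grouping rounds so that the determinant argument of Hazan et al. (2007) applies within each group. They partition the simplex, which takes exponentially many cells. We partition time, and show that each refinement by a factor $\mathrm{poly}(d,\ln T)$ halves our bound on the number of rounds to which the argument does not apply.

Our lower bounds share the plan of Zimmert et al. (2022): steer the leader through many points at which earlier rounds provide little curvature. To get nearly linear regret the steering must be fast, so we arrange recursively that the steering rounds also lose their curvature after use.

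## 2. Technical Discussion

Write $L_t=\sum_{s\le t}f_s$ and $\phi_t=L_t+\Psi$, where $\Psi(w)=-\lambda\sum_i\ln w_i$ for algorithm (1). Let $v_t=w_{t+1}$ be the minimizer of $\phi_t$ that the algorithm plays. We use two measures of its movement:
$$\sigma_t=\phi_t(v_{t-1})-\phi_t(v_t),\qquad \rho_t=\frac{x_t^\top v_t}{x_t^\top v_{t-1}}.$$
For a general $\Psi$ we may assume that all losses incurred are finite, since otherwise the regret is infinite. Optimality of $v_t$ and $v_{t-1}$ gives $0\le\sigma_t\le\ln\rho_t$.

### 2.1. Regret Bounded Above and Below by Stability

The usual telescoping identity for FTRL is
$$\mathrm{Regret}_T=\sum_{t=1}^T\sigma_t+\big(L_T(v_T)-\min L_T\big)+\big(\Psi(v_T)-\min\Psi\big).\tag{2}$$
Every term on the right is nonnegative.

**Lemma 3** *For algorithm (1) with $\lambda\ge1$ and $d\le T$,*
$$v_{t,i}\ge\frac1{2T},\qquad L_t(v_t)\le\min L_t+\lambda d,\qquad\rho_t\le1+\frac1\lambda,$$
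*and $\mathrm{Regret}_T\le\sum_t\ln\rho_t+\lambda d\ln T+2$.*

**Proof** The optimality condition is
$$\sum_{s\le t}\frac{x_{s,i}}{x_s^\top v_t}+\frac{\lambda}{v_{t,i}}=t+\lambda d\qquad\text{for all }i.$$
This gives the first claim. It also gives $\nabla L_t(v_t)^\top(v_t-u)\le\lambda d$ for $u\in\mathcal W$, which implies the second by convexity.

Both $\nabla\phi_t(v_t)$ and $\nabla\phi_{t-1}(v_{t-1})$ are orthogonal to $v_t-v_{t-1}$. With $r_i=v_{t,i}/v_{t-1,i}$, it follows that
$$1-\frac1{\rho_t}=\big(\nabla\phi_{t-1}(v_t)-\nabla\phi_{t-1}(v_{t-1})\big)^\top(v_t-v_{t-1})\ge\lambda\sum_i\frac{(r_i-1)^2}{r_i}\ge\lambda\frac{(\rho_t-1)^2}{\rho_t}.$$
The last step uses $1\le\rho_t\le\max_ir_i$. This proves the third claim.

For the regret bound, let $u$ minimize $L_T$, and substitute $\phi_T(v_T)\le\phi_T((1-\frac1T)u+\frac1Tv_0)$ in (2). ∎

### 2.2. Rounds That Are Settled by an Interval

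In this subsection and the next we consider algorithm (1) with $\lambda\ge1$ and $d\le T$. We scale the returns so that $\|x_t\|_1=1$, which changes neither the iterates nor the regret.

For an interval of rounds $J=(t_0,t_1]$, let $\mathcal K_J$ be the convex hull of $v_{t_0},\dots,v_{t_1}$. For $s\in J$ define
$$M_J(s)=\max_{v\in\mathcal K_J}x_s^\top v,\qquad y_s=\frac{x_s}{M_J(s)},\qquad U_s=\mathrm{Id}+\sum_{t_0<r\le s}y_ry_r^\top,\qquad\tau_s^J=y_s^\top U_s^{-1}y_s.$$
Lemma 3 gives $\|y_s\|_2\le2T$. Since $\det U_{s-1}=(1-\tau^J_s)\det U_s$, we get, as in Hazan et al. (2007, Lemma 11),
$$\sum_{s\in J}\tau_s^J\le d\ln(1+4T^3)\le6d\ln T.$$
For $t\in J$ we have $\nabla^2\phi_t\succeq U_t$ throughout $\mathcal K_J$. Strong convexity and the Cauchy–Schwarz inequality give, for $s\le t$ in $J$ and $u\in\mathcal K_J$,
$$|x_s^\top(u-v_t)|\le M_J(s)\sqrt{2\tau^J_s\big(\phi_t(u)-\phi_t(v_t)\big)}.\tag{3}$$

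Put $\delta=(2d)^{-16}$. We say that $J$ *settles* the round $s\in J$ if $x_s^\top v_s\ge\delta M_J(s)$. In that case $J$ gives $s$ the *weight* $\mu_s=(2d/\delta)\sqrt{2\tau_s^J}$. The weights given by one interval satisfy
$$\sum_s\mu_s^2\le Q:=6(2d)^{35}\ln T.\tag{4}$$

For a settled round, apply (3) with $t=s$ and $u=v_{s-1}$. Since $1\le\rho_s\le2$, this gives $\ln\rho_s\le2(1-1/\rho_s)\le(2/\delta)\sqrt{2\tau_s^J\ln\rho_s}$, and hence
$$\ln\rho_s\le\mu_s^2.\tag{5}$$

The next lemma is the main step of the upper bound. Rounds that were settled at a coarser scale enter it only through their total weight, however numerous they are.

**Lemma 4** *Let $I$ be an interval and $O\subseteq I$. Suppose that each $s\in O$ is settled by some interval containing $I$, which gives it weight $\mu_s$. Put $\mu=\sum_{s\in O}\mu_s$ and $N=|I\setminus O|$. Then $I$ settles all but at most $(N+\mu^2)/4$ of the rounds in $I\setminus O$.*

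**Proof** Let $I=(t_0,t_1]$. For each asset choose an iterate among $v_{t_0},\dots,v_{t_1}$ that maximizes its coordinate, and let $\bar u$ be the average of these $d$ iterates. Put $u=(v_{t_0}+\bar u)/2$. Then $x_s^\top u\ge M_I(s)/(2d)$ for all $s\in I$. Define
$$E_t=\phi_t(u)-\phi_t(v_t),\qquad E=\max_{t_0\le t\le t_1}E_t,\qquad A=N\ln(2d)+\mu\sqrt E.$$

For all $s\le t$ in $I$ we have $f_s(u)-f_s(v_t)\le\ln(2d)$. If $s\in O$ is settled by $J\supseteq I$, then $x_s^\top u\ge x_s^\top v_s/(2d)\ge\delta M_J(s)/(2d)$, so (3) gives the alternative bound
$$f_s(u)-f_s(v_t)\le\frac{x_s^\top(v_t-u)}{x_s^\top u}\le\mu_s\sqrt E.$$

We use these bounds twice. First, for $t_0\le t\le t_1$,
$$\phi_{t_0}(v_t)-\phi_{t_0}(u)=-E_t+\sum_{t_0<s\le t}\big(f_s(u)-f_s(v_t)\big)\le A.$$
By convexity, $2\phi_{t_0}(u)\le\phi_{t_0}(v_{t_0})+\phi_{t_0}(\bar u)\le\phi_{t_0}(v_{t_0})+\phi_{t_0}(u)+A$. Thus $E_{t_0}\le A$.

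Second, optimality of $v_{s-1}$ gives $E_s\le E_{s-1}+f_s(u)-f_s(v_s)$. Summing shows that $E\le2A$. Suppose that $I$ fails to settle $N'$ rounds of $I\setminus O$. Each of them has $f_s(u)-f_s(v_s)\le\ln(2d)-\ln(1/\delta)$, so the same sum gives
$$0\le E_{t_1}\le2A-N'\ln(1/\delta).$$

Finally, $A\le N\ln(2d)+\mu\sqrt{2A}\le N\ln(2d)+\mu^2+A/2$. Therefore
$$16N'\ln(2d)\le2A\le4N\ln(2d)+4\mu^2,$$
and the claim follows because $\ln(2d)\ge1$. ∎

### 2.3. A General Upper Bound by Repeated Halving

**Proof of Theorem 1(a)** Let $q=\lceil24Q\rceil\le(2d)^{39}\ln T$. We build successively finer partitions $\Pi_0,\Pi_1,\dots$ of the rounds into intervals, starting with the single interval $(0,T]$. At stage $i$, each round without a weight receives one if its interval in $\Pi_i$ settles it. Weights are never changed afterwards.

Let $N_i$ be the number of rounds without a weight after stage $i$, with $N_{-1}=T$. We maintain
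$$|\Pi_i|\le3q^i,\qquad N_i\le2^{-i}T.\tag{6}$$
These hold for $i=0$. Suppose that they hold up to stage $i$. By (4) and Cauchy–Schwarz, the total weight assigned so far is
$$W\le\sum_{j=0}^i\sqrt{N_{j-1}|\Pi_j|Q}\le\sum_{j=0}^i\sqrt{6TQ(q/2)^j}\le2\sqrt{6TQ(q/2)^i}.$$

Put $n=q^{i+1}$. Sum the weights in time order, and mark each round at which the running sum first reaches one of $W/n,2W/n,\dots,W$. If $W=0$, mark nothing. Obtain $\Pi_{i+1}$ by cutting $\Pi_i$ just before and just after every marked round. Then $|\Pi_{i+1}|\le3q^i+2n\le3q^{i+1}$.

The marked rounds form singleton intervals and already have weights. Every other interval of $\Pi_{i+1}$ has total weight at most $W/n$. Applying Lemma 4 to these other intervals gives
$$N_{i+1}\le\frac{N_i}4+\frac{W^2}{4n}\le2^{-i}T\Big(\frac14+\frac{6Q}q\Big)\le2^{-i-1}T.$$
This proves (6).

For $i\ge1$, stop after stage $i-1$. By Lemma 3, each round without a weight has $\ln\rho_t\le1/\lambda$. For the other rounds we use (4) and (5). Hence
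$$\sum_t\ln\rho_t\le\frac{N_{i-1}}\lambda+Q\sum_{j<i}|\Pi_j|\le2^{1-i}\frac T\lambda+q^i.$$
Lemma 3 completes the proof, and it covers the case $i=0$ directly. ∎

### 2.4. A Market That Runs a Counter

For the lower bounds we make the leader act as a counter with $\ell$ digits in base $b$. At each of its $b^\ell$ values we play the same short sequence, the *payload*. Each copy of the payload carries an additive offset, which earns nothing at the counter value where the copy is played and earns more as the counter moves away. A larger return makes the log loss flatter, so old copies supply little curvature.

The offsets grow like distance to the power $2/3$. An exponent above $1/2$ makes the old curvature summable, and an exponent below $1$ keeps the counter cheap to move. Building a fractional power of distance scale by scale is in the spirit of Assouad (1983).

**Assets.** The parameters are positive integers $\ell,m,D,K$ and $b\ge8$. Write $[b]=\{1,\dots,b\}$, let $\|a\|$ be the distance from an integer $a$ to the nearest multiple of $b$, and put
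$$\gamma=b^{2/3},\qquad\varphi(a)=\|a\|^{2/3}\le\gamma.$$
The assets form disjoint *groups*. There are $D$ groups of two assets, called *pairs*. For each level $j\in[\ell]$ and each $g\in[b]$ there is also a group $G_{j,g}$ of $b$ assets, indexed by $p\in[b]$. We require $2D+\ell b^2\le d$, and give any remaining assets zero returns.

**Rounds.** The payload $S_0$ visits the pairs one at a time. For a pair with unit vectors $e_+,e_-$, it plays the two rounds $e_+,e_-$ a total of $m$ times. Its length is $T_0=2mD$. Set $S_{0,g}=S_0$ for all $g$.

Given the sequences $S_{j-1,a}$ of length $T_{j-1}$, put $n_j=KT_{j-1}$ and define $S_{j,g}$ as follows. A function of $p$ denotes the vector with those entries on $G_{j,g}$ and zeros elsewhere.

1. For each $a\in[b]$, play $2n_j$ rounds of $\gamma^j(1+\mathbf 1\{p\le a\})$.
2. For $a=1,\dots,b$ in order:
   - (i) play $S_{j-1,a}$ with the vector $h_{j,g,a}=\gamma^{j-1}\varphi(p-a)$ added to every round;
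   - (ii) play $T_{j-1}$ rounds of $\gamma^{j+1}/(1+\varphi(p-a))$;
   - (iii) play $6n_j$ rounds of $\gamma^j(1+\mathbf 1\{p>a\})$.
3. For each $a\in[b]$, play $4n_j$ rounds of $\gamma^j(1+\mathbf 1\{p\le a\})$.

We call the rounds in steps 1, 2(iii) and 3 *steering* rounds, and those in 2(ii) *compensating* rounds. The length of $S_{j,g}$ is $T_j=(12K+2)bT_{j-1}$. The two kinds of steering rounds occur equally often and $\varphi$ has period $b$, so
$$\textstyle\sum_{y\in S_{j,g}}y\ \text{ is constant on }G_{j,g}.\tag{7}$$

**The market.** For a group $G$, let $N_G$ count the rounds of $S_{\ell,1}$ that are nonzero on $G$. Put $P_G=100N_G+1000T_0$ and $P=\sum_GP_G$. The market first plays $P_G$ *pinning* rounds $\mathbf 1_G$ for every group $G$, and then plays $S_{\ell,1}$.

All these vectors are expressed in the rescaled coordinates $z_i=w_iP/P_G$ for $i\in G$. That is, a listed vector $x$ stands for the returns $x_iP/P_G$, and its loss is $-\ln(x^\top z)$. The *mass* of $G$ is $\sum_{i\in G}z_i$.

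Each round involves at most $\ell+1$ groups. The length of the market is therefore at most
$$(C_1b)^\ell T_0+1000dT_0,\tag{8}$$
where $C_1\ge1$ depends only on $K$.

**Addresses and checkpoints.** A copy of a level-$j$ sequence inside $S_{\ell,1}$ has an *address* $(a_{j+1},\dots,a_\ell)$, given by the loop indices in step 2. With the convention $a_{\ell+1}=1$, this copy is $S_{j,a_{j+1}}$ with the *offset* $\sum_{i>j}h_{i,a_{i+1},a_i}$ added to every round.

Consider the payload copy with address $(p_1,\dots,p_\ell)$, and put $p_{\ell+1}=1$. Its *checkpoints* are the times at which an even number of its rounds has been played, from its start until the end of the compensating rounds that immediately follow it. For this address, the *active group* of level $j$ is $G_{j,p_{j+1}}$, and the *designated asset* of that group is $p_j$.

A point $z\ge0$ is *aligned* with the address if:

- every group has mass in $[1/2,2]$;
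- each active group has all its mass on its designated asset;
- the two coordinates of each pair are equal.

### 2.5. Every Approximate Leader Follows the Counter

Fix a checkpoint $t$ with address $(p_1,\dots,p_\ell)$. We use the following elementary sums over one period:
$$\sum_{a\not\equiv0}\frac1{\varphi(a)}\le6b^{1/3},\qquad\sum_a\frac1{1+\varphi(a)}\le7b^{1/3},\qquad\sum_{a\not\equiv0}\frac1{\varphi(a)^2}\le8.$$

**Lemma 5** *If $z$ is aligned, then for $0\le j\le\ell$ and all $g$,*
$$\max_{y\in S_{j,g}}y^\top z\le2\gamma^{j+1},\qquad\sum_{y\in S_{j,g}}y^\top z\le14\gamma^jT_j,\qquad\sum_{y\in S_{j,p_{j+1}}}\frac1{y^\top z}\le4\gamma^{-j}T_j.\tag{9}$$
*For any $z\ge0$ whose designated coordinates are at least $1/2$, and any $k\in[\ell]$,*
$$\sum_{(a_k,\dots,a_\ell)\ne(p_k,\dots,p_\ell)}\Big(\sum_{i\ge k}h_{i,a_{i+1},a_i}^\top z\Big)^{-2}\le64\gamma^{-2(k-1)}.\tag{10}$$

**Proof** For $j=0$, (9) holds because $1/4\le y^\top z\le2$. We continue by induction, using $\gamma\ge4$ and $\gamma b^{1/3}=b$.

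A steering round has return at most $4\gamma^j$. Compensating rounds have return at most $2\gamma^{j+1}$, and their average return is at most $2\gamma^{j+1}\cdot7b^{1/3}/b=14\gamma^j$. Step 2(i) adds at most $2\gamma^j$ to the returns of level $j-1$. These facts give the first two bounds.

For the third bound, measure contributions in units of $\gamma^{-j}bT_{j-1}$. The steering rounds contribute at most $24K$, and the compensating rounds at most $4$. The rounds of step 2(i) with $a\ne p_j$ have return at least $\gamma^{j-1}\varphi(p_j-a)/2$, so they contribute at most $12$. Those with $a=p_j$ contribute at most $4\gamma/b\le4$, by induction. The total is at most $4(12K+2)$, as required.

For (10), let $i$ be the largest index with $a_i\ne p_i$. Then $h_{i,a_{i+1},a_i}$ is supported on an active group, and its inner product with $z$ is at least $\gamma^{i-1}\varphi(p_i-a_i)/2$. There are $b^{i-k}$ choices of the lower digits. The sum is therefore at most
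$$\sum_{i\ge k}32\,b^{i-k}\gamma^{-2(i-1)}=32\gamma^{-2(k-1)}\sum_{i\ge k}b^{-(i-k)/3}\le64\gamma^{-2(k-1)}.\qquad∎$$

We next show that moving mass off a designated asset increases the loss at a rate proportional to the distance moved.

**Lemma 6** *There are absolute constants $K\ge400$ and $b_0\ge8$ such that the following holds for $b\ge b_0$. Let $z$ be aligned, and let $Z$ be the mass of the active group of level $j$. For another asset $p'\ne p_j$ of that group, put $\xi=Z(e_{p'}-e_{p_j})$ and $r=|p'-p_j|$. Then*
$$\sum_{s\le t}\frac{x_s^\top\xi}{x_s^\top z}\le-\frac{n_jr}2.$$

**Proof** Write $p=p_j$ and $S=S_{j,p_{j+1}}$. All denominators are positive, by the last bound in (9) at level $\ell$. Only rounds in copies of $S$ have a nonzero numerator. One copy is in progress, and its offset has zero inner product with $z$. Every other copy is complete or has not begun. We split the sum into four parts. All implied constants below are absolute, and in particular independent of $K$.

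*Steering rounds of the current copy.* Only the $r$ thresholds $a$ that separate $p$ from $p'$ matter. If $p'>p$, each contributes $2n_j\cdot(-\frac12)$. If $p'<p$, each contributes $2n_j\cdot1+6n_j\cdot(-\frac12)$. In both cases the total is $-n_jr$.

*Steps 2(i) and 2(ii) of the current copy, for $a=p$.* Compensating rounds contribute at most zero. The other rounds have numerator $Z\gamma^{j-1}\varphi(p'-p)\le2\gamma^{j-1}r$. By the last bound in (9), they contribute at most $8rT_{j-1}$.

*The same steps, for $a<p$.* Put $\alpha=\varphi(p-a)\ge1$, $\alpha'=\varphi(p'-a)$ and $\Delta=\alpha'-\alpha$. Each compensating round contributes $-\Delta/(1+\alpha')$. The round of step 2(i) made from $y\in S_{j-1,a}$ contributes
$$\frac{\Delta}{\alpha+\theta_y}\le\frac\Delta\alpha+\frac{|\Delta|\theta_y}{\alpha^2},\qquad\text{where }\ \theta_y=\frac{y^\top z}{Z\gamma^{j-1}}.$$
By (9), the average of $\theta_y$ is at most $28$. So the index $a$ contributes at most $T_{j-1}F_a$, where
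$$F_a=\frac\Delta\alpha-\frac\Delta{1+\alpha'}+\frac{28|\Delta|}{\alpha^2}=\frac{\Delta(1+\Delta)}{\alpha(1+\alpha')}+\frac{28|\Delta|}{\alpha^2}.$$
Let $u=\|p-a\|$, and note that each value of $u$ occurs at most twice.

- If $u\le2r$, then $\|p'-a\|\le3r$ and $|\Delta|\le r^{2/3}$. The first expression gives $F_a\le r^{2/3}\big(29/\alpha+1/(1+\alpha')\big)$, and these terms sum to $O(r)$.
- If $u>2r$, then $\|p'-a\|\ge u/2$. Hence $\alpha'\ge\alpha/2$ and $|\Delta|\le ru^{-1/3}$. The second expression gives $F_a\le2r^2u^{-2}+30ru^{-5/3}$, and these terms also sum to $O(r)$.

This part is therefore at most $O(rT_{j-1})$.

*Completed copies.* Let the offset of such a copy have inner product $H$ with $z$. By (7) and (9), the copy contributes
$$\sum_{y\in S}y^\top\xi\Big(\frac1{H+y^\top z}-\frac1H\Big)\le\frac{2\gamma^{j+1}}{H^2}\sum_{y\in S}|y^\top\xi|.$$
Over one period, $\varphi$ has total variation at most $2\gamma$, and $1/(1+\varphi)$ has total variation at most $2$. Hence
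$$\sum_{y\in S}|y^\top\xi|\le2r\big(12n_j\gamma^j+2\gamma^{j+1}T_{j-1}+2\gamma^jT_{j-1}\big).$$
Other copies of $S$ exist only if $j\le\ell-2$. They have $a_{j+1}=p_{j+1}$ and differ from the current address in a higher digit. So (10) with $k=j+2$ gives $\sum H^{-2}\le64\gamma^{-2(j+1)}$. Together, the completed copies contribute at most $O(rn_j/\gamma+rT_{j-1})$.

Adding the four parts gives at most $n_jr(-1+C_0/K+C_0/\gamma)$, with $C_0$ absolute. It remains to choose $K\ge\max\{400,4C_0\}$ and $b_0^{2/3}\ge4C_0$. ∎

From now on, $K$ is this constant and $b\ge b_0$. In particular, $C_1$ in (8) is absolute.

**Lemma 7** *At a checkpoint $t$, let $z$ be any portfolio, in rescaled coordinates, with $L_t(z)\le\min L_t+T_0$. Then:*

*(i) every group has mass in $[0.9,1.1]$;*

*(ii) each active group has mass at most $0.01$ outside its designated asset;*

*(iii) the offset of the current payload copy has inner product at most $0.01$ with $z$.*

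**Proof** Let $z^*$ minimize $L_t$, and let $w^*$ be the same portfolio in the original coordinates. The optimality conditions give $tw_i^*=\sum_{s\le t}x_{s,i}z_i^*/(x_s^\top z^*)$. Summing over a group, we get
$$P_G\le t\sum_{i\in G}w_i^*\le P_G+N_G\le1.01P_G.$$
Also $P\le t\le P+T_\ell\le1.01P$. Thus every group has $z^*$-mass between $1/1.01$ and $1.01$.

Put $\beta_s=x_s^\top z/x_s^\top z^*$. Optimality of $z^*$ gives $\sum_s(\beta_s-1)\le0$, so
$$T_0\ge-\sum_s\ln\beta_s\ge\sum_s(\beta_s-1-\ln\beta_s).$$
All terms of the last sum are nonnegative. The $P_G\ge1000T_0$ pinning rounds of $G$ share one value $\beta$, which is the ratio of the two masses of $G$. Hence $\beta-1-\ln\beta\le0.001$, which forces $\beta\in[0.95,1.05]$. This proves (i).

Form $\hat z$ from $z$ by moving the mass of each active group to its designated asset, and splitting the mass of each pair equally. This is an aligned portfolio. At a checkpoint, the multiset of past rounds is invariant under swapping the two assets of any pair. So $\nabla L_t(\hat z)$ has equal entries on each pair.

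Let $\varepsilon_j=\sum_{p}|p-p_j|z_p$, summed over the active group of level $j$. Convexity and Lemma 6 give
$$T_0\ge L_t(z)-L_t(\hat z)\ge\nabla L_t(\hat z)^\top(z-\hat z)\ge\frac14\sum_jn_j\varepsilon_j.$$
Since $n_j\ge400\gamma^{j-1}T_0$, we obtain $\sum_j\gamma^{j-1}\varepsilon_j\le0.01$. This gives (ii). It also gives (iii), because $\varphi(a)\le|a|$. ∎

### 2.6. Nearly Linear Regret

We first fit the market to given values of $d$ and $T$. Let $\kappa=d/\ln T$ exceed a sufficiently large absolute constant, and let $d\le T^{1/3}$. In both applications we will have $D\le d/4$ and $T_0\le4T^{7/12}$. Choose
$$\ell=\Big\lceil\frac{3\ln T}{\ln\kappa}\Big\rceil\le\frac{4\ln T}{\ln\kappa},\qquad b=\Big\lfloor\frac1{C_1}\Big(\frac T{2T_0}\Big)^{1/\ell}\Big\rfloor.$$
Since $T^{1/3}\le T/(2T_0)\le T$, we have $b_0\le\lfloor\kappa^{1/12}/C_1\rfloor\le b\le\kappa^{1/3}$. Thus $\ell b^2\le d/2$, and there are enough assets.

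Both terms in (8) are at most $T/2$. We extend the market to exactly $T$ rounds by adding rounds in which all assets have the same actual return. Finally, for an absolute constant $C_2$,
$$b^\ell\ge(2C_1)^{-\ell}\frac T{2T_0}\ge\frac{T^{1-C_2/\ln\kappa}}{T_0}.\tag{11}$$
Here and below, constant factors can be absorbed into the exponent because $T^{1/\ln\kappa}\ge e$.

**Proof of Theorem 1(b)** Take $D=\lfloor d/4\rfloor$ and $m=\lceil4\lambda\rceil$, so that $\lambda d\le T_0\le2.5\lambda d$. By Lemma 3, the leader satisfies the hypothesis of Lemma 7. Rescaling the coordinates changes the log barrier only by an additive constant.

Let $t$ be a checkpoint followed by a payload round $e_+$, and let $z$ be the leader $v_t$ in rescaled coordinates. The leader is unique, so by symmetry and Lemma 7 it has $z_+=z_-\in[0.45,0.55]$ on this pair. Consider the portfolio
$$z'=z+\theta(e_+-e_-),\qquad\theta=\frac1{600m}.$$

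The past rounds whose losses change come in couples $e_++h,\ e_-+h$, where $h$ is the offset of a payload copy. The loss of one couple increases by
$$-\ln\Big(1-\frac{\theta^2}{(z_++h^\top z)^2}\Big)\le\frac{2\theta^2}{(z_++h^\top z)^2}.$$
Each copy contains at most $m$ such couples. Likewise, the barrier increases by at most $2\lambda\theta^2/z_+^2$.

For the barrier and the current copy we use $z_+^{-2}\le5$. For the other copies we use (10) with $k=1$, which applies by Lemma 7. This gives
$$\phi_t(z')-\phi_t(z)\le2\theta^2(5\lambda+5m+64m)\le150m\theta^2.$$
By Lemma 7(iii), the return of $z$ in round $t+1$ is at most $1$. The return of $z'$ is larger by $\theta$. Therefore
$$\sigma_{t+1}\ge\phi_{t+1}(z)-\phi_{t+1}(z')\ge\frac\theta2-150m\theta^2=\frac1{2400m}.$$

There are $mDb^\ell$ such rounds, so (2) gives $\mathrm{Regret}_T\ge Db^\ell/2400$. The claim follows from (11), because $T_0/D=2m\le10\lambda$. ∎

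**Proof of Theorem 2** We first show that the algorithm always plays an approximate leader. Let $u^{(i)}$ be its iterate $v_T$ on the constant market $e_i$. By (2),
$$u^{(i)}_i\ge e^{-B/T},\qquad\Psi(u^{(i)})\le\min\Psi+B.$$
For any $w\in\mathcal W$, the portfolio $w'=\sum_iw_iu^{(i)}$ satisfies $w'\ge e^{-B/T}w$ coordinatewise. By convexity, it also satisfies $\Psi(w')\le\min\Psi+B$. Comparing $v_t$ with $w'$ shows that $L_t(v_t)\le\min L_t+2B$ on every market and for every $t\le T$.

Take $D=1$ and $m=\lceil B\rceil$. Then $2B\le T_0\le4B$, and Lemma 7 applies.

Consider an execution of step 2(iii) at level $1$ with $a<b$. It repeats a single vector $x$, starting at a checkpoint with $p_1=a$ and ending at a checkpoint with $p_1=a+1$. By Lemma 7, the leader's return on $x$ is at most $1.11\gamma+0.01$ at the start and at least $1.78\gamma$ at the end. The nonnegative numbers $\eta_t=\ln\rho_t$ therefore sum to at least $0.4$ over this block.

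Let $t$ be the $k$th round of the block. Then $\phi_t-kf_t$ is convex and $v_t$ minimizes $\phi_t$, so
$$\begin{aligned}\sigma_t&\ge k\big(f_t(v_{t-1})-f_t(v_t)-\nabla f_t(v_t)^\top(v_{t-1}-v_t)\big)\\&=k(e^{-\eta_t}-1+\eta_t)\ge\frac k3\min\{\eta_t,1\}^2.\end{aligned}$$
By Cauchy–Schwarz and $\sum_{k\le T}1/k\le1+\ln T$, the block contributes at least $0.16/(3(1+\ln T))$ to $\sum_t\sigma_t$.

There are $(b-1)b^{\ell-1}\ge b^\ell/2$ such blocks. Equations (2) and (11) complete the proof. ∎

### 2.7. What Remains Open

The constants in the two exponents of Theorem 1 are far apart, and we have not tried to optimize them. The lower bound gives regret $T^{1-o(1)}$ for constant $\lambda\ge1$ as soon as $d/\ln T\to\infty$ with $d\le T^{1/3}$. We do not know whether $d/\ln T\to\infty$ is necessary for this.

Theorem 2 uses the fact that the regularizer is fixed through identity (2), in which no round can repay the stability cost of another. It says nothing about regularizers that adapt to the data, such as the volumetric barrier of Jézéquel et al. (2022).
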